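# A damped ADMM-LAP method for total variation myopic deconvolution that converges for every penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive optics retinal imaging, the point spread function is an unknown mixture of a few known kernels. The ADMM-LAP method of Chen, Herring, Nagy, Xi and Yu estimates the mixture and the image under isotropic total variation (TV) regularization. Its convergence theorem asserts that a subsequence tends to a stationary point when the penalty parameter is large. We show that, with globally solved subproblems, this conclusion fails on an open set of data for every penalty and every initial point. We then add a proximal term of order $4/3$ for the weights and an arbitrarily weak quadratic term for the image. For all data, all initial points and every fixed positive penalty, the whole primal–dual sequence of the resulting method converges to a stationary point of the original problem. No dual error bound, strict complementarity, genericity or boundedness is assumed. The best stationarity residual after $k$ iterations is $o(k^{-1/3})$. With a large enough damping weight, it is $O(k^{-1/2})$ if the objective has Łojasiewicz exponent $1/2$ at the limit.

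## 1. Introduction

Deblurring recovers an $n\times n$ image $x$ from data $d=Ax+\text{noise}$. In adaptive optics (AO) flood imaging of the retina, the blurring matrix is known only up to a few weights [2], so that $A=A(w)=\sum_{j=1}^p w_jA_j$. Estimating $x$ and $w$ together, with an edge-preserving regularizer, leads to the myopic deconvolution problem

$$
\min_{x\ge0,\;w\ge0}\ \frac\mu2\|A(w)x-d\|^2+\frac\xi2(\mathbf 1^Tw-1)^2+\mathrm{TV}(x). \tag{1.1}
$$

Chen, Herring, Nagy, Xi and Yu [1] split off the TV term by the alternating direction method of multipliers (ADMM). They treat the coupled $(x,w)$-subproblem by the Linearize And Project (LAP) method [3]. Their main theorem states subsequence convergence for a large penalty $\beta$. The threshold for $\beta$ involves a constant $a_1>0$ with $\|D_iv\|^2\ge a_1\|v\|^2$, where $D_i$ is the two-row difference matrix at pixel $i$. Since $D_i$ has a kernel, no such constant exists.

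The classical nonconvex ADMM theory [4, 5, 6] needs a smooth block and a range condition. Here both blocks are nonsmooth, and the discrete gradient is not surjective. Later work replaces these hypotheses by restricted strong convexity [7] or by a penalty tending to infinity [8]. Zhang and Luo [9] keep all parameters fixed by using a slowly moving proximal center and a dual error bound for polyhedral constraints. Isotropic TV is not polyhedral. Without an error bound, the related minimax methods [10, 11] tune their averaging parameter to the target accuracy $\epsilon$ and take $O(\epsilon^{-4})$ iterations. Inexact forward–backward methods [12] have convergent iterates, but solve a TV problem to increasing accuracy at every step.

The closest result is due to Lin, Yang, Chen and Ma [13]. They prove convergence of fixed-parameter ADMM with two nonsmooth blocks, assuming a large penalty, bounded sublevel sets, and an error bound called graph subtransversality. They also show that Hölder versions of this bound do not suffice for ADMM. For the splitting and the stationary subproblem solves used in [1], their theorem further needs an injective coupling matrix. This fails because $w$ does not occur in the constraint.

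The contributions of this paper are as follows.

- We give a damped ADMM-LAP method whose whole sequence, including the multipliers, converges for **every fixed $\beta>0$, all data and every initial point** (Theorem 3.1). It needs neither subtransversality nor bounded sublevel sets. The damping weight may be a large constant, or it may be set automatically from any positive initial value. The theorem includes rates and permits nonsummable subproblem errors.
- We show that a large penalty and generic data do not rescue the undamped method. On an open set of data, with globally solved subproblems, it has no stationary cluster point (Theorem 3.7).

Section 2 describes the model. Section 3 presents the method, its convergence and complexity, and the comparison with the undamped method. Section 4 concludes.

## 2. Retinal imaging problem

### 2.1. AO retinal imaging model

Let $N=n^2$. The matrix $A_j\in\mathbb R^{N\times N}$ describes the blur of the $j$th retinal layer, and $w_j$ is that layer's share of the flux. We assume only that each $A_j$ is entrywise nonnegative and has no zero column. Let $\alpha>0$ be the smallest column sum among these matrices. The data $d\in\mathbb R^N$ and the parameters $\mu,\xi>0$ are arbitrary.

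### 2.2. Myopic deconvolution model with TV regularization

**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $\delta_S$ and $N_S$ for the indicator function and normal cone of a convex set $S$, and $\partial$ for the limiting subdifferential. The matrix $D\in\mathbb R^{2N\times N}$ stacks the difference matrices $D_i\in\mathbb R^{2\times N}$. A vector $y\in\mathbb R^{2N}$ has blocks $y_i\in\mathbb R^2$.

Put $F(y)=\sum_i\|y_i\|$ and $B=\{\nu:\|\nu_i\|\le1\text{ for all }i\}$. Then $\mathrm{TV}(x)=F(Dx)$, and

$$
\nu\in\partial F(y)\iff \nu\in B\ \text{ and }\ \langle\nu_i,y_i\rangle=\|y_i\|\ \text{ for all }i. \tag{2.1}
$$

Let $X=\mathbb R^N_+$. Let $W$ be either the orthant $\mathbb R^p_+$ or the simplex $\{w\ge0:\mathbf 1^Tw=1\}$. These choices give the penalized and the constrained model of [1]. Define

$$
g(x,w)=\frac\mu2\|A(w)x-d\|^2+\frac\xi2(\mathbf 1^Tw-1)^2,\qquad
\Phi(x,w)=g(x,w)+F(Dx)+\delta_X(x)+\delta_W(w).
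$$

We call $\theta\in[\frac12,1)$ a *Łojasiewicz exponent* of $\Phi$ at $\bar z\in X\times W$ if, for some $C$,

$$
\max\{\Phi(z)-\Phi(\bar z),0\}^\theta\le C\operatorname{dist}(0,\partial\Phi(z))
\quad\text{for all }z\in X\times W\text{ near }\bar z. \tag{2.2}
$$

A semialgebraic function that is continuous on its closed domain has such an exponent at each critical point [14, Theorem 3.1]. At other points, (2.2) is immediate. Thus $\Phi$ has an exponent at every point of $X\times W$. Any larger number below $1$ is again an exponent.

## 3. Optimization schemes

### 3.1. ADMM splitting

The constraint $y=Dx$ gives the augmented Lagrangian

$$
\mathcal L_\beta(y,x,w,\lambda)=g(x,w)+F(y)+\delta_X(x)+\delta_W(w)+\langle\lambda,Dx-y\rangle+\frac\beta2\|Dx-y\|^2 .
$$

A point is stationary, meaning $0\in\partial\mathcal L_\beta$, exactly when

$$
y=Dx,\quad \lambda\in\partial F(y),\quad 0\in\nabla_xg+D^T\lambda+N_X(x),\quad 0\in\nabla_wg+N_W(w). \tag{3.1}
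$$

The minimizer of $\mathcal L_\beta(\cdot,x^k,w^k,\lambda^k)$ is given by shrinkage:

$$
y_i^{k+1}=\frac1\beta\Big(1-\frac1{\max\{1,\|v_i\|\}}\Big)v_i,\qquad v=\lambda^k+\beta Dx^k. \tag{3.2}
$$

### 3.2. The damped LAP subproblem

Cubes and real cube roots of vectors are taken entrywise. Let $\psi(v)=\frac34\sum_j|v_j|^{4/3}$. This function is convex and continuously differentiable, with $\nabla\psi(v)=v^{1/3}$. Moreover,

$$
\langle v^{1/3},v\rangle\ge\|v\|^{4/3},\qquad \|v^{1/3}\|\le\sqrt{\dim v}\,\|v\|^{1/3}.
$$

We replace the objective of the $(x,w)$-subproblem by

$$
\hat\Phi_k(x,w)=\mathcal L_\beta(y^{k+1},x,w,\lambda^k)+\tau_k\psi(w-w^k)+\frac\sigma2\|x-c^{k+1}\|^2. \tag{3.3}
$$

The last term only serves to make the problem strongly convex in $x$ for fixed $w$. To define its center, fix $M>n\|d\|/\alpha$, and let $\Pi$ be the projection onto $K=[0,M]^N$. Set

$$
c^{k+1}=\Pi\Big(c^k+\big(\sigma(x^k-c^k)/\tau_k\big)^3\Big). \tag{3.4}
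$$

The moving center comes from [9], where it is updated linearly. Step lengths that are a power of the gradient norm occur in methods for Hölder smooth objectives [15].

Both new terms in (3.3) are separable, so LAP keeps its structure. They add diagonal matrices to its Gauss–Newton matrix, where the curvature of $\psi$ can be capped near zero. As in [1], the analysis uses only the acceptance test in Step 3 below, so any inner solver is allowed.

### 3.3. Damped ADMM-LAP method

**Algorithm 1.**

**Input:** any $(x^0,w^0,\lambda^0)$, parameters $\beta,\tau_0>0$ and $\sigma\ge0$, and tolerances $0\le\varepsilon_k\le\varepsilon/k$ for some $\varepsilon$. Set $c^0=\Pi x^0$. For $k=0,1,\dots$:

- **Step 1.** Compute $y^{k+1}$ by (3.2) and $c^{k+1}$ by (3.4).
- **Step 2.** Apply the inner solver to (3.3).
- **Step 3.** Accept $(x^{k+1},w^{k+1})\in X\times W$ when $\operatorname{dist}(0,\partial\hat\Phi_k(x^{k+1},w^{k+1}))\le\varepsilon_{k+1}$.
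- **Step 4.** Set $\lambda^{k+1}=\lambda^k+\beta(Dx^{k+1}-y^{k+1})$.
- **Step 5.** Under the *constant rule*, set $\tau_{k+1}=\tau_k$. Under the *automatic rule*, set $\tau_{k+1}=\tau_k+\|(w^{k+1}-w^k,\,c^{k+1}-c^k)\|$.

Every nonincreasing summable tolerance sequence is admissible. The test in Step 3 includes the normal cones, as it must when bounds are active. In the setting of the theorem below, $\hat\Phi_k$ is coercive, so an acceptable point exists. We measure stationarity for the original problem by

$$
\mathrm{Res}_k=\operatorname{dist}\big(0,\partial\mathcal L_\beta(y^k,x^k,w^k,\lambda^k)\big).
$$

**Theorem 3.1.** *Let $\beta>0$ and $\sigma>0$ be arbitrary. The value $\sigma=0$ is also allowed if $W$ is the simplex and $A(w)$ is nonsingular for all $w\in W$. For every initial point there is a constant $\tau^*\ge1$ with the following property. Run Algorithm 1 with the constant rule and $\tau_0\ge\tau^*$, or with the automatic rule and any $\tau_0>0$. Then:*

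1. *The sequence $(y^k,x^k,w^k,\lambda^k)$ converges to a stationary point $(y^*,x^*,w^*,\lambda^*)$ of $\mathcal L_\beta$. The sequence $\tau_k$ is bounded, and $\sum_k\|w^{k+1}-w^k\|<\infty$.*
2. *We have $\sum_k\|Dx^k-y^k\|^2<\infty$ and $\sum_k\mathrm{Res}_k^3<\infty$. In particular, $\min_{1\le j\le k}\mathrm{Res}_j=o(k^{-1/3})$.*
3. *Suppose that $\tau_k\ge\tau^*$ for some $k$, and let $\theta$ be a Łojasiewicz exponent of $\Phi$ at $(x^*,w^*)$. Then*

$$
\|w^k-w^*\|=O\big(k^{-\frac{1-\theta}{4\theta-1}}\big),\qquad
\min_{1\le j\le k}\mathrm{Res}_j=O\big(k^{-\frac{\theta}{4\theta-1}}\big). \tag{3.5}
$$

For the proof, collect the damped variables in $u=(w,c)\in U:=W\times K$ and put

$$
G(x,u)=g(x,w)+\frac\sigma2\|x-c\|^2 .
$$

By hypothesis, there is $m>0$ such that $G(\cdot,u)$ is $m$-strongly convex for all $u\in U$. For any sequence, write $\Delta v^k=v^k-v^{k-1}$. For $k\ge1$ define

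$$
a^k=\Delta\lambda^k=\beta(Dx^k-y^k),\qquad b^k=\beta D\Delta x^k,\qquad r^k=A(w^k)x^k-d,
$$

$$
R_k=\big(\|a^k\|^2+\|b^k\|^2\big)^{1/2},\qquad \rho_k=R_k+\frac1k,\qquad s_k=\|\Delta u^k\|.
$$

The point (3.4) minimizes $\sigma\langle c^k-x^k,c\rangle+\tau_k\psi(c-c^k)$ over $c\in K$. Steps 1–4 therefore give, for $k\ge1$,

$$
\nu^k:=\lambda^k-b^k\in\partial F(y^k), \tag{3.6}
$$

$$
\eta_x^k\in\nabla_xG(x^k,u^k)+D^T\lambda^k+N_X(x^k), \tag{3.7}
$$

$$
\eta_u^k\in\nabla_uG(x^k,u^k)+\tau_{k-1}(\Delta u^k)^{1/3}+N_U(u^k). \tag{3.8}
$$

Here $\eta_u^k=(\eta_w^k,\ \sigma(\Delta c^k-\Delta x^k))$ and $\|\eta_x^k\|,\|\eta_w^k\|\le\varepsilon/k$.

In Lemmas 3.2–3.5, constants may depend on the model, on $\beta,\sigma,M,\varepsilon$, and on the initial point. **They do not depend on $k$, on the values $\tau_k>0$, or on the points accepted in Step 3.** The letter $C$ denotes such a constant and may change from line to line.

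**Lemma 3.2.** *The iterates satisfy $\|(y^k,x^k,u^k,\lambda^k)\|\le C$.*

*Proof.* Since $X$ is a cone, its normal vectors at $x^k$ are orthogonal to $x^k$. Taking the inner product of (3.7) with $x^k$ gives

$$
\mu\langle r^k,A(w^k)x^k\rangle+\sigma\langle x^k-c^k,x^k\rangle+\langle\lambda^k,Dx^k\rangle=\langle\eta_x^k,x^k\rangle. \tag{3.9}
$$

The first two terms equal $\langle\nabla_xG(x^k,u^k),x^k\rangle$. By strong convexity, this is at least

$$
G(x^k,u^k)-G(0,u^k)+\frac m2\|x^k\|^2\ge-\frac\mu2\|d\|^2-\frac\sigma2NM^2+\frac m2\|x^k\|^2 .
$$

Hence there is a constant $C_0$ with

$$
\langle\lambda^k,Dx^k\rangle\le C_0-\frac m4\|x^k\|^2. \tag{3.10}
$$

Let $Z_k=\|\lambda^k\|^2+\beta^2\|Dx^k\|^2$. By (2.1) and (3.6), $\beta F(y^k)=\langle\lambda^k-b^k,\beta Dx^k-a^k\rangle$. Expanding this product gives

$$
Z_k-Z_{k-1}+\|a^k-b^k\|^2+2\beta F(y^k)=2\beta\langle\lambda^k,Dx^k\rangle\le2\beta C_0 .
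$$

Suppose $Z_k>Z_{k-1}$. Then $\|a^k-b^k\|^2\le2\beta C_0$ and $\|y^k\|\le C_0$. Also $\nu^k\in B$, and

$$
\lambda^{k-1}=\nu^k-(a^k-b^k),\qquad \beta Dx^{k-1}=\beta y^k+(a^k-b^k).
$$

It follows that $Z_{k-1}\le C$ and $Z_k\le C+2\beta C_0$. By induction, $Z_k$ is bounded. Now (3.10) bounds $x^k$, and $y^k=Dx^k-a^k/\beta$ is bounded too.

It remains to bound $w^k$ when $W$ is the orthant. Equation (3.9) bounds $\langle r^k,r^k+d\rangle$, and hence $r^k$. If $w_j^k>\max\{w_j^{k-1},0\}$, the $j$th component of (3.8) yields

$$
\mu\langle A_jx^k,r^k\rangle+\xi(\mathbf 1^Tw^k-1)\le\varepsilon .
$$

In that case $w_j^k\le\mathbf 1^Tw^k\le C$. Another induction completes the proof. ∎

We compare the iterates with the solutions of the convex problems

$$
V(u)=\min_{x\in X}\ G(x,u)+F(Dx).
$$

Let $\hat x^k$ be the minimizer for $u=u^k$. These points are bounded, because $\frac m2\|\hat x^k\|^2\le G(0,u^k)$. Let $L$ be a Lipschitz constant of $\nabla G$ on a fixed ball containing all $(x^j,u^k)$ and $(\hat x^j,u^k)$. Comparing the optimality conditions for $\hat x^k$ and $\hat x^{k-1}$ gives

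$$
\|\hat x^k-\hat x^{k-1}\|\le(L/m)s_k\qquad(k\ge2). \tag{3.11}
$$

Finally, let $\ell_k=G(x^k,u^k)+F(y^k)+\langle\lambda^k,Dx^k-y^k\rangle$ be the ordinary Lagrangian value.

**Lemma 3.3.** *For $k\ge1$, we have $\|x^k-\hat x^k\|^2+|\ell_k-V(u^k)|\le C\rho_k$.*

*Proof.* Add the subgradient inequalities given by (3.6) and (3.7). For all $x\in X$ and all $y$, this gives

$$
G(x,u^k)+F(y)+\langle\lambda^k,Dx-y\rangle\ge\ell_k+\frac m2\|x-x^k\|^2+\langle\eta_x^k,x-x^k\rangle-\langle b^k,y-y^k\rangle. \tag{3.12}
$$

At $(x,y)=(\hat x^k,D\hat x^k)$, boundedness yields $V(u^k)\ge\ell_k+\frac m2\|\hat x^k-x^k\|^2-C\rho_k$. On the other hand, $F$ is Lipschitz, so $V(u^k)\le G(x^k,u^k)+F(Dx^k)\le\ell_k+C\|a^k\|$. The two bounds imply the claim. ∎

This estimate explains the exponent $4/3$. A step of length $s_k$ in $u$ can raise our merit function by $C\sqrt{\rho_k}\,s_k$, while the ADMM step lowers it by a multiple of $\rho_k^2$. Young's inequality leaves a multiple of $s_k^{4/3}$, which the damping absorbs.

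The merit function combines primal and dual values in the spirit of [9]. A perturbed form of the residual monotonicity of He and Yuan [16] removes any restriction on $\beta$.

**Lemma 3.4.** *There are constants $\kappa>0$ and $\tau^*\ge1$ such that*

$$
P_k=2V(u^k)-\ell_k+T_k+\frac{4\|D\|^2}{m}R_k^2+\frac\kappa k,\qquad
T_k=\frac1\beta\Big(\frac14\|a^k\|^2+3\|b^k\|^2\Big),
$$

*is bounded, satisfies $|P_k-V(u^k)|\le C\rho_k$, and obeys*

$$
P_{k-1}-P_k\ge\frac{\rho_k^2}{8\beta}+\Big(\tau_{k-1}-\frac{\tau^*}2\Big)s_k^{4/3}\qquad(k\ge2). \tag{3.13}
$$

*Proof.* For any fixed $\kappa$, the first two claims follow from Lemmas 3.2 and 3.3. We prove (3.13) in three steps.

*The residual.* Compare (3.7) at $k$ and $k-1$. Monotonicity of $N_X$ and strong convexity give

$$
\frac1\beta\langle a^k,b^k\rangle+m\|\Delta x^k\|^2\le\Big(Ls_k+\frac{3\varepsilon}k\Big)\|\Delta x^k\|. \tag{3.14}
$$

Since $|\langle a^k,b^k\rangle|\le\beta\|D\|R_k\|\Delta x^k\|$, it follows that $\|\Delta x^k\|\le C(\rho_k+s_k)$. Thus

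$$
\|\eta_u^k\|\le C(\rho_k+s_k). \tag{3.15}
$$

Next, $\Delta\nu^k=a^k-\Delta b^k$ and $\beta\Delta y^k=b^k-\Delta a^k$. Monotonicity of $\partial F$ gives

$$
0\le2\langle a^k-\Delta b^k,\,b^k-\Delta a^k\rangle=2\langle a^k,b^k\rangle-R_k^2+R_{k-1}^2-\|\Delta a^k-\Delta b^k\|^2 .
$$

Combining this with (3.14) and Young's inequality, we obtain

$$
R_k^2-R_{k-1}^2\le-\beta m\|\Delta x^k\|^2+C(s_k^2+k^{-2}). \tag{3.16}
$$

*The Lagrangian value.* Put $\gamma_k=G(x^k,u^k)-G(x^k,u^{k-1})$. Apply (3.12) at index $k-1$ with $(x,y)=(x^k,y^k)$. Its left side equals $\ell_k-\gamma_k-\|a^k\|^2/\beta$. On its right side, use

$$
\frac m2\|\Delta x^k\|^2+\langle\eta_x^{k-1},\Delta x^k\rangle\ge-Ck^{-2}
$$

and

$$
\langle b^{k-1},\Delta y^k\rangle=\frac1\beta\langle b^{k-1},\,b^k-a^k+a^{k-1}\rangle\le T_{k-1}+\frac{R_k^2}{4\beta}.
$$

After rearranging,

$$
\begin{aligned}
(T_k-\ell_k)-(T_{k-1}-\ell_{k-1})
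&\le-\gamma_k-\frac{\|a^k\|^2}{2\beta}+\frac{13\|b^k\|^2}{4\beta}+Ck^{-2}\\
&\le-\gamma_k-\frac{R_k^2}{2\beta}+4\beta\|D\|^2\|\Delta x^k\|^2+Ck^{-2}.
\end{aligned}\tag{3.17}
$$

*The value function.* Use $\hat x^{k-1}$ as a competitor for $V(u^k)$. By (3.11) and Lemma 3.3,

$$
\begin{aligned}
V(u^k)-V(u^{k-1})&\le G(\hat x^{k-1},u^k)-G(\hat x^{k-1},u^{k-1})\\
&\le\gamma_k+L\|\hat x^{k-1}-x^k\|s_k\le\gamma_k+C(\sqrt{\rho_k}+s_k)s_k .
\end{aligned}
$$

Since $u^{k-1}\in U$, relations (3.8) and (3.15) give

$$
\gamma_k\le\langle\nabla_uG(x^k,u^k),\Delta u^k\rangle+\frac L2s_k^2\le-\tau_{k-1}s_k^{4/3}+C(\rho_k+s_k)s_k .
$$

As $\rho_k$ is bounded, these two estimates imply

$$
2V(u^k)-2V(u^{k-1})-\gamma_k\le-\tau_{k-1}s_k^{4/3}+C(\sqrt{\rho_k}+s_k)s_k. \tag{3.18}
$$

Now add (3.17), (3.18) and $4\|D\|^2/m$ times (3.16). The terms in $\gamma_k$ and $\|\Delta x^k\|^2$ cancel. For a constant $C_1$ independent of $\kappa$, we get

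$$
P_k-P_{k-1}\le-\frac{R_k^2}{2\beta}-\frac{\kappa-C_1}{k^2}-\tau_{k-1}s_k^{4/3}+C_1(\sqrt{\rho_k}+s_k)s_k .
$$

Take $\kappa=C_1+1/(2\beta)$. The first two terms then sum to at most $-\rho_k^2/(4\beta)$. Young's inequality with exponents $4$ and $4/3$, together with boundedness of $s_k$, gives

$$
C_1(\sqrt{\rho_k}+s_k)s_k\le\frac{\rho_k^2}{8\beta}+C_2s_k^{4/3}.
$$

So (3.13) holds with $\tau^*=\max\{1,2C_2\}$. ∎

The next lemma returns from $G$ to the original model. In particular, it shows that the box $K$ creates no false stationary points. Put

$$
\zeta_k=\rho_k+(1+\tau_{k-1})s_k^{1/3},\qquad \omega_k=\sqrt{\rho_k}+(1+\tau_{k-1})s_k^{1/3},
$$

and note that $\zeta_k\le C\omega_k$.

**Lemma 3.5.** *For $k\ge2$,*

$$
\mathrm{Res}_k\le C\zeta_k,\qquad \operatorname{dist}(0,\partial\Phi(\hat x^k,w^k))\le C\omega_k,\qquad |P_k-\Phi(\hat x^k,w^k)|\le C\omega_k^2 .
$$

*Proof.* We omit the index $k$. By (3.8) and (3.15),

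$$
\operatorname{dist}\big(0,\nabla_uG(x,u)+N_U(u)\big)\le C\zeta. \tag{3.19}
$$

We first claim that $\sigma\|x-c\|\le C\zeta$. We may assume $\sigma>0$. The $c$-component of (3.19) says that $c=\Pi(x+v/\sigma)$ for some $v$ with $\|v\|\le C\zeta$. Hence $\|c-\Pi x\|\le C\zeta$, and it suffices to bound $\|x-\Pi x\|$.

We have $\langle\lambda,Dx\rangle=\langle\nu+b,\,y+a/\beta\rangle\ge-C\rho$. Since $x\ge0$, we also have $\langle x-\Pi x,x\rangle\ge M\|x-\Pi x\|$. Therefore (3.9) implies

$$
\mu\langle r,A(w)x\rangle+\sigma M\|x-\Pi x\|\le C\zeta. \tag{3.20}
$$

Let $t=\mathbf 1^Tw$. If $t<1$, then $W$ is the orthant. Taking the inner product of the $w$-component of (3.19) with $w$ gives

$$
\mu\langle r,A(w)x\rangle\ge\xi t(1-t)-C\zeta\ge-C\zeta ,
$$

and (3.20) proves the claim.

If $t\ge1$, then (3.20) gives $\|A(w)x\|^2\le\|d\|^2+C\zeta$. For every pixel $i$,

$$
\alpha x_i\le\mathbf 1^TA(w)x\le n\big(\|d\|^2+C\zeta\big)^{1/2}.
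$$

Because $M>n\|d\|/\alpha$, there is a constant $\zeta_*>0$ such that $x=\Pi x$ whenever $\zeta\le\zeta_*$. For $\zeta>\zeta_*$, the claim follows from boundedness.

The $y$-, $x$- and $\lambda$-components of $\partial\mathcal L_\beta$ contain, respectively,

$$
-a-b,\qquad \eta_x-\sigma(x-c)+D^Ta,\qquad a/\beta .
$$

The $w$-component is controlled by (3.19). Thus $\mathrm{Res}\le C\zeta$.

The $x$-component of $\partial\Phi(\hat x,w)$ contains $\sigma(c-\hat x)$. This vector has norm at most $C\omega$ by the claim and Lemma 3.3. The $w$-component has distance at most $C\zeta+L\|x-\hat x\|\le C\omega$ from zero. This proves the second estimate. The third follows from $V(u)=\Phi(\hat x,w)+\frac\sigma2\|\hat x-c\|^2$ and $|P-V(u)|\le C\rho$. ∎

The multipliers need a separate argument, since they may be nonunique and the estimates above only control the squares of their increments. We adapt the classical proof that a Fejér monotone sequence has finite length when its target set has an interior point [17, Chapter 5].

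**Lemma 3.6.** *If $(x^k,u^k)$ converges and $R_k\to0$, then $\lambda^k$ converges.*

*Proof.* Put $v=\lim\nabla_xG(x^k,u^k)$ and $z^k=\nabla_xG(x^k,u^k)-\eta_x^k+D^T\lambda^k$. By (3.7), $z^k\ge0$ and $z_j^kx_j^k=0$ for all $j$. Together with (3.6), this shows that every cluster point of the bounded sequence $\lambda^k$ lies in the convex set

$$
\Lambda=\{\lambda\in B:\ v+D^T\lambda\ge0\}.
$$

Hence $\Lambda\ne\emptyset$ and $\operatorname{dist}(\lambda^k,\Lambda)\to0$.

Choose $\lambda^\circ$ in the relative interior of $\Lambda$, and define

$$
z^\circ=v+D^T\lambda^\circ,\quad H=\operatorname{span}(\Lambda-\lambda^\circ),\quad I=\{i:\|\lambda_i^\circ\|<1\},\quad J=\{j:z_j^\circ>0\}.
$$

For $h\in H$, both points $\lambda^\circ\pm th$ lie in $\Lambda$ when $t$ is small. Strict convexity of the disc forces $h_i=0$ for $i\notin I$. Likewise, $(D^Th)_j=0$ for $j\notin J$.

Let $h^k$ be the orthogonal projection of $\lambda^k-\lambda^\circ$ onto $H$. Then $\lambda^k-\lambda^\circ-h^k\to0$, and for all $h\in H$,

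$$
\langle h,\Delta h^k\rangle=\langle h,a^k\rangle=\beta\sum_{j\in J}(D^Th)_jx_j^k-\beta\sum_{i\in I}\langle h_i,y_i^k\rangle. \tag{3.21}
$$

In particular, $\|\Delta h^k\|\le C\chi_k$, where $\chi_k=\sum_{j\in J}x_j^k+\sum_{i\in I}\|y_i^k\|$.

We have $h^k=\nu^k-\lambda^\circ+o(1)$ and $D^Th^k=z^k-z^\circ+o(1)$. By (2.1) and complementarity,

$$
\langle h_i^k,y_i^k\rangle\ge\big(1-\|\lambda_i^\circ\|-o(1)\big)\|y_i^k\|,\qquad (D^Th^k)_jx_j^k\le-\big(z_j^\circ-o(1)\big)x_j^k .
$$

Take $h=h^k$ in (3.21). There is then $\kappa_0>0$ such that, for large $k$,

$$
\|h^k\|^2-\|h^{k-1}\|^2\le2\langle h^k,\Delta h^k\rangle\le-\kappa_0\chi_k .
$$

Thus $\sum_k\chi_k<\infty$, and so $\sum_k\|\Delta h^k\|<\infty$. Hence $h^k$ converges, and so does $\lambda^k$. ∎

We can now prove the theorem. From here on, constants may depend on the sequence.

*Proof of Theorem 3.1.* Take $\tau^*$ from Lemma 3.4. We first show that

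$$
\sum_ks_k<\infty,\qquad\sum_k\rho_k^2<\infty. \tag{3.22}
$$

*Case 1: $\tau_k<\tau^*$ for all $k$.* The automatic rule is then in use, so $\sum_k s_k\le\tau^*$. Summing (3.13) gives $\sum_k\rho_k^2<\infty$.

*Case 2: $\tau_k\ge\tau^*$ for all large $k$.* By (3.13), $\sum_k\rho_k^2<\infty$, and $P_k$ eventually decreases strictly to a limit $P^*$. Put $E_k=P_k-P^*$. Since $\tau_{k-1}-\tau^*/2\ge(1+\tau_{k-1})/4$, inequality (3.13) gives, for large $k$,

$$
E_{k-1}-E_k\ge\frac{\omega_k^4}{C(1+\tau_{k-1})^3}. \tag{3.23}
$$

We claim that, for some $\theta\in[\frac12,1)$ and all large $k$,

$$
E_k^\theta\le C\omega_k. \tag{3.24}
$$

The points $(\hat x^k,w^k)$ lie in a compact set $\Omega\subset X\times W$. Cover $\Omega\cap\{\Phi=P^*\}$ by finitely many neighborhoods on which (2.2) holds. By compactness, there are $\theta$, $C$ and $\kappa_1>0$ with

$$
\max\{\Phi-P^*,0\}^\theta\le C\operatorname{dist}(0,\partial\Phi)\quad\text{on }\ \Omega\cap\{|\Phi-P^*|\le\kappa_1\}.
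$$

By Lemma 3.5, $(\hat x^k,w^k)$ lies in this set when $k$ is large and $\omega_k$ is below a fixed small constant. For these indices,

$$
E_k^\theta\le\max\{\Phi(\hat x^k,w^k)-P^*,0\}^\theta+C\omega_k^{2\theta}\le C\omega_k .
$$

For the other large indices, (3.24) holds because $E_k$ is bounded.

Put $q_k=\omega_k/(1+\tau_{k-1})>0$. Use concavity of $t\mapsto t^{1-\theta}$, then (3.23) and (3.24), and then $\tau_{k-1}\ge\tau_{k-2}$. This gives

$$
C\big(E_{k-1}^{1-\theta}-E_k^{1-\theta}\big)\ge\frac{\omega_k^4}{(1+\tau_{k-1})^3\omega_{k-1}}\ge\frac{q_k^4}{q_{k-1}}\ge\frac{4q_k^3-q_{k-1}^3}3 ,
$$

where the last step is the arithmetic–geometric mean inequality. Summing, we find for large $k$ that

$$
\sum_{j>k}q_j^3\le\frac13q_k^3+CE_k^{1-\theta}. \tag{3.25}
$$

Since $s_j\le q_j^3$, this proves (3.22) in Case 2.

*Parts 1 and 2.* By (3.22), $\tau_k$ is bounded and $u^k$ converges. By (3.11), $\hat x^k$ converges. Lemma 3.3 then shows that $x^k$ converges, and $y^k=Dx^k-a^k/\beta$ converges as well. Lemma 3.6 gives convergence of $\lambda^k$.

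We have $\|Dx^k-y^k\|\le\rho_k/\beta$. Lemma 3.5 gives $\mathrm{Res}_k^3\le C(\rho_k^2+s_k)$. So both series in part 2 converge, and the $o(k^{-1/3})$ bound follows by summing over $k/2\le j\le k$. Finally, $\mathrm{Res}_k\to0$, and the graphs of $\partial F$, $N_X$ and $N_W$ are closed. The limit is therefore stationary.

*Part 3.* We are in Case 2. We now know that $\omega_k\to0$, that $(\hat x^k,w^k)\to(x^*,w^*)$, and that $P^*=\Phi(x^*,w^*)$. Thus (3.24) holds with the given exponent $\theta$. Since $\tau_k$ is bounded, (3.23) yields

$$
E_{k-1}-E_k\ge E_k^{4\theta}/C .
$$

Put $\vartheta=4\theta-1\ge1$. If $E_k\ge E_{k-1}/2$, then

$$
E_k^{-\vartheta}-E_{k-1}^{-\vartheta}\ge\vartheta E_{k-1}^{-4\theta}(E_{k-1}-E_k)\ge1/C .
$$

Otherwise, this difference is at least $E_{k-1}^{-\vartheta}\ge1/C$. Hence $E_k=O(k^{-1/\vartheta})$.

By (3.23), $\omega_k^3\le CE_{k-1}^{3/4}\le CE_{k-1}^{1-\theta}$. Inequality (3.25) now gives

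$$
\sum_{j\ge k}\omega_j^3=O\big(k^{-(1-\theta)/\vartheta}\big).
$$

This sum bounds $\|w^k-w^*\|$. Dividing it by $k$ gives $\min_{k\le j\le2k}\omega_j^3=O(k^{-3\theta/\vartheta})$. Since $\mathrm{Res}_j\le C\omega_j$, both estimates in (3.5) follow. ∎

### 3.4. Complexity analysis

Steps 1, 4 and 5 cost $O(n^2)$ operations for fixed $p$. The new terms in (3.3) add $O(n^2)$ operations to each function evaluation, gradient evaluation or matrix–vector product. With FFT-based blurs and a bounded number of conjugate gradient steps, one LAP step therefore still costs $O(n^2\log n)$, as in [1]. We do not bound the number of inner steps.

By Theorem 3.1, an iterate with $\mathrm{Res}_k\le\epsilon$ appears within $o(\epsilon^{-3})$ outer iterations. Under the constant rule, this improves to $O(\epsilon^{-(4-1/\theta)})$, which is $O(\epsilon^{-2})$ when $\theta=\frac12$. These are asymptotic bounds for a given run. Their exponents depend only on $\Phi$, and not on the regularity of the multiplier set. Where the additional hypotheses of [13] hold, the rates proved there are faster, and linear for $\theta=\frac12$.

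### 3.5. Comparison with the undamped method

Setting $\sigma=0$ and dropping $\psi$ and $c^k$ gives the method of [1], whose second step asks for a minimizer of the $(x,w)$-subproblem. We allow an error that tends to zero:

$$
\mathcal L_\beta(y^{k},x^{k},w^{k},\lambda^{k-1})\le\inf_{x,w}\mathcal L_\beta(y^{k},x,w,\lambda^{k-1})+o(1). \tag{3.26}
$$

The subproblem is lower semicontinuous and bounded below. For positive tolerances, Ekeland's variational principle [18] therefore provides points that satisfy both (3.26) and the residual test.

Assume in this subsection that the $A_j$ are doubly stochastic and that $\ker D=\operatorname{span}\{\mathbf 1\}$. Both hold for normalized kernels with periodic boundary conditions. Write $v=\bar v\mathbf 1+\tilde v$ with $\tilde v\perp\mathbf 1$, and choose $C_D$ such that $\|\tilde x\|\le C_D\mathrm{TV}(x)$ for all $x$.

**Theorem 3.7.** *Suppose that*

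$$
\bar d>0,\qquad A_1^Td\ne A_2^Td,\qquad \mu C_D\|\tilde d\|\Big(1+\frac{\mu\|\tilde d\|^2}{4\xi}\Big)<1. \tag{3.27}
$$

*Then, for every $\beta>0$ and every initial point, no sequence of the undamped method satisfying (3.26) has a stationary cluster point.*

Whenever $A_1\ne A_2$, conditions (3.27) describe a nonempty open set of low-contrast data.

*Proof.* Let $(y,x,w,\lambda)$ be stationary. We first show that $x$ is constant. Put $t=\mathbf 1^Tw$, $r=A(w)x-d$ and $z=\mu A(w)^Tr+D^T\lambda$. By (3.1), $z\ge0$ and $\langle z,x\rangle=0$. Hence

$$
\mathrm{TV}(x)=-\mu\langle r,A(w)x\rangle .
$$

If $W$ is the orthant, stationarity in $w$ also gives $\xi t(t-1)=\mathrm{TV}(x)$. The case $w=0$ is impossible: $x$ would be constant, and then $\partial g/\partial w_j=-\mu N\bar x\bar d-\xi<0$. So $t\ge1$ for either choice of $W$.

Summing the entries of $z$ gives $\mu tN(t\bar x-\bar d)\ge0$. With $v=A(w)\tilde x\perp\mathbf 1$, we obtain

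$$
\mathrm{TV}(x)=-\mu Nt\bar x(t\bar x-\bar d)+\mu\langle\tilde d-v,v\rangle\le\min\Big\{\frac\mu4\|\tilde d\|^2,\ \mu\|\tilde d\|\|v\|\Big\}.
$$

The first bound gives $t\le1+\mu\|\tilde d\|^2/(4\xi)$. Doubly stochastic matrices have norm one, so $\|v\|\le tC_D\mathrm{TV}(x)$. The second bound and (3.27) now force $\mathrm{TV}(x)=0$. It follows that $t=1$ and that $x$ is a positive constant image. Thus $z=0$, $x=\bar d\mathbf 1$ and $r=-\tilde d$.

Suppose that this stationary point is a cluster point. By the multiplier update, (3.26) says that, for all $(x',w')\in X\times W$,

$$
g(x^k,w^k)\le g(x',w')+\langle\lambda^k,D(x'-x^k)\rangle+\frac\beta2\|D(x'-x^k)\|^2+o(1).
$$

Passing to the limit along a subsequence, we see that $(x,w)$ minimizes

$$
Q(x',w')=g(x',w')+\langle\lambda,D(x'-x)\rangle+\frac\beta2\|D(x'-x)\|^2
$$

over $X\times W$. Since $x$ is constant, $Q(x,e_j)=Q(x,w)$ for every coordinate vector $e_j\in W$. Each $(x,e_j)$ is therefore a minimizer too. As $x>0$, the gradient in $x'$ vanishes there, which gives $\mu A_j^T\tilde d=D^T\lambda$ for every $j$. This contradicts $A_1^Td\ne A_2^Td$. ∎

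The mechanism resembles the cycling example of Wang, Yin and Zeng [5] for $-|x|+|y|$. Minimizing over $w$ creates a concave kink at constant images, and no quadratic penalty removes it. Theorem 3.7 concerns global subproblem solves and makes no claim about a particular local solver. Theorem 3.1 holds for the same data with any solver that passes Step 3.

## 4. Conclusion

A proximal term of order $4/3$ for the weights, together with an arbitrarily weak quadratic term for the image, makes ADMM-LAP converge for every fixed penalty. The image, the weights and the multipliers all converge, for arbitrary data and initial points, and the limit is stationary for the original model. The image term can be dropped for invertible blurs on the simplex. Without damping, even subsequence convergence to a stationary point can fail for all penalties. We have not shown that the exponent $4/3$ is optimal for TV, and we have not tested the method numerically.
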